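# How the Triangle Inequality Characterizes Infinitely Wide Neural Networks – a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heiss, Teichmann and Wutte identified the penalty on functions that $\ell^2$-regularization induces in wide deep ReLU networks. Every optimal network of sufficient width solves an explicit variational problem, and every solution of that problem is a locally uniform limit of optimal networks. Their proof first solves an infinite-dimensional problem over measures and then discretizes the solution. We give a short proof that omits both steps. On a finite set of inputs, the least cost at which a hidden layer can produce given values is a seminorm on a finite-dimensional space. The triangle inequality for integrals bounds this seminorm by the penalty, and a linear dependence bounds the number of neurons. Both assertions follow, for every depth, every Lipschitz bottleneck activation and every loss that depends on finitely many function values.

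## 1. Introduction

The outputs of a neural network share their hidden neurons. Under $\ell^2$-regularization, one neuron that serves several tasks is cheaper than a separate copy for each task. Heiss, Teichmann and Wutte (2021), cited below as HTW, showed that this coupling survives at infinite width. Their main theorem describes the optimal wide networks as minimizers of the training loss plus an explicit functional $P$, which penalizes second derivatives of ridge functions.

The functional $P$ is defined through measures with values in a function space, and the original proof works at that level. It needs several reformulations of $P$ and an existence theory for compositions of infinitely wide layers.

We restrict all functions to a finite set of inputs at the outset. There, every function $f$ can be interpolated by a network of bounded width whose squared parameter norm is at most $P(f)$. We prove this by elementary means, and the theorem follows in a few lines.

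### 1.1 Related Work

HTW (see also Heiss, 2024) prove that $P$ equals three other functionals on measures and find a minimizer by weak compactness. They discretize it with a lemma of Rosset et al. (2007) and Carathéodory's theorem. From their proof we keep the treatment of the output bias, the replacement of one stack at a time, and the final approximation by interpolating on a fine net.

Parhi and Nowak (2022), Shenouda et al. (2024) and Bartolucci et al. (2024) prove representer theorems for deep networks with related penalties. They too start from a minimizer obtained by weak\* compactness. To each layer they then apply a sparsity theorem, such as those of Boyer et al. (2019) and Bredies and Carioni (2020). Shenouda et al. are closest to our setting: for one hidden layer, they obtain the analogue of the first assertion of Theorem 1 for a vector-valued variation norm. These representer theorems do not include the second assertion.

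Jacot et al. (2022) use Carathéodory's theorem to show that the optimal regularized loss of finite networks stops decreasing beyond a certain width. Ongie and Parhi (2026) transfer minimizers between parameter space and function space, where their penalty is defined as a lower semicontinuous envelope of the parameter cost. To use either result here, one would still have to connect finite networks with the explicit functional $P$. Nakhleh and Nowak (2026) prove a representer theorem for a different penalty, of path-norm type.

Our individual tools are classical. The rescaling of neurons appears in Neyshabur et al. (2014), and the use of second derivatives as output weights in Savarese et al. (2019). Our seminorm is a finite-sample variation norm (cf. Bach, 2017), and Kainen and Kůrková (2009) bound variation norms by integrals of output weights. Lemma 4 is the elimination step in the usual proof of Carathéodory's theorem. What we add is the observation that, on a finite set, these tools apply directly to the definition of $P$ and make the infinite-dimensional theory unnecessary.

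### 1.2 Contribution

- We prove both assertions of the main theorem of HTW from three elementary lemmas. (Section 3, Appendix B.1)
- The proof needs no weak topology, no extreme points, no disintegration of measures and no reformulation of $P$. (Section 4)
- The same argument gives explicit widths and the corollary of HTW in which all hidden layers become wide. (Appendices A and B.2)

## 2. Setting and Notation

We write $|\cdot|$ for the Euclidean norm and $\sigma(t)=\max(0,t)$. Fix dimensions $d_0,\dots,d_M$, a Lipschitz function $\tilde\sigma:\mathbb R\to\mathbb R$ that acts coordinatewise, and a Lipschitz map $\ell^{-1}:\mathbb R^{d_M}\to\mathbb R^{d_M}$.

**Definition (Deep stacked network).** A *neuron* is a map $x\mapsto w\,\sigma(\langle v,x\rangle+b)$ with vectors $v,w$ and a scalar $b$. Its *cost* is $|w|^2+|v|^2+b^2$. The $j$-th *stack* is a map

$$\mathcal{NN}^{(j)}:\mathbb R^{d_{j-1}}\to\mathbb R^{d_j},\qquad \mathcal{NN}^{(j)}(x)=c+\sum_{k=1}^{n_j}w_k\,\sigma(\langle v_k,x\rangle+b_k).$$

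Its cost is $|c|^2$ plus the costs of its neurons. A *network* of widths $n=(n_1,\dots,n_M)$ is a composition

$$\mathcal{NN}_\theta=\ell^{-1}\circ\mathcal{NN}^{(M)}\circ\tilde\sigma\circ\dots\circ\tilde\sigma\circ\mathcal{NN}^{(1)}.$$

The vector $\theta$ of all parameters ranges over a Euclidean space $\Theta_n$, and $|\theta|^2$ is the total cost of the stacks.

Inequalities between vectors of widths are meant componentwise. *Padding* a network with zero neurons changes neither its function nor its cost.

Given training inputs $x_1,\dots,x_N$ with $N\ge1$, we allow every loss

$$L(f)=\Lambda\big(f(x_1),\dots,f(x_N)\big)$$

with a real-valued function $\Lambda$. This covers all losses considered by HTW. Their main example is the multi-task square loss

$$L(f)=\sum_{i=1}^N\big(f_{t(i)}(x_i)-y_i\big)^2,\tag{1}$$

where $t(i)$ is the task to which the $i$-th observation belongs.

## 3. Characterizing the Learned Function

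For $\lambda>0$ we compare the two problems

$$\min_{\theta\in\Theta_n}J(\theta),\qquad J(\theta):=L(\mathcal{NN}_\theta)+\lambda|\theta|^2,\tag{2}$$

$$\min_{f\in\mathcal F}G(f),\qquad G(f):=L(f)+\lambda P(f).\tag{3}$$

We recall $P$ and $\mathcal F$ in the precise form given in Appendix B of HTW.

A *profile* is a continuous function $\psi:\mathbb R\to\mathbb R^{d_j}$ such that $\psi$ and $\psi'$ vanish at $-\infty$ and the distributional derivative $D^2\psi$ is an $\mathbb R^{d_j}$-valued Radon measure with

$$\|\psi\|:=\int_{\mathbb R}\sqrt{1+r^2}\;d|D^2\psi|(r)<\infty .$$

Here $|D^2\psi|$ is the variation measure for the Euclidean norm. A *representation* of $h:\mathbb R^{d_{j-1}}\to\mathbb R^{d_j}$ is a formula

$$h(x)=c+\int_{\mathbb S^{d_{j-1}-1}}\varphi_s(\langle s,x\rangle)\,d\nu(s)\qquad\text{for all }x,\tag{4}$$

with profiles $\varphi_s$ and a finite positive measure $\nu$. Its *price* is

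$$2\rho(|c|)+2\int_{\mathbb S^{d_{j-1}-1}}\|\varphi_s\|\,d\nu(s),\qquad 
\rho(t):=\begin{cases}t^2/2,&0\le t\le1,\\ t-1/2,&t>1.\end{cases}\tag{5}$$

All integrands in (4) and (5) are required to be integrable.

As in HTW, $\nu$ and $\varphi$ are taken to be the variation measure and the pointwise density of a bounded profile-valued Radon measure $\mu$ on the sphere. We need only one fact about this convention. The choice $\mu=\sum_k\psi_k\delta_{s_k}$ represents the finite sum $c+\sum_k\psi_k(\langle s_k,\cdot\rangle)$ at a price of at most $2\rho(|c|)+2\sum_k\|\psi_k\|$.

Let $P_j(h)$ be the infimum of the prices of all representations of $h$, with $\inf\emptyset=\infty$. Set

$$P(f):=\inf\Big\{\sum_{j=1}^MP_j(h_j)\;:\;f=\ell^{-1}\circ h_M\circ\tilde\sigma\circ\dots\circ\tilde\sigma\circ h_1\Big\},\qquad\mathcal F:=\{f:P(f)<\infty\}.\tag{6}$$

**Theorem 1 (Heiss, Teichmann and Wutte).** *If $n_j\ge Nd_j$ for all $j$, then*

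$$\theta^*\in\operatorname*{argmin}_{\Theta_n}J\quad\Longrightarrow\quad\mathcal{NN}_{\theta^*}\in\operatorname*{argmin}_{\mathcal F}G.\tag{7}$$

*Conversely, let $f^*\in\operatorname{argmin}_{\mathcal F}G$, let $K\subset\mathbb R^{d_0}$ be compact and let $\epsilon>0$. Then there is $\tilde n\in\mathbb N^M$ such that*

$$\forall n\ge\tilde n\quad\exists\,\theta^*\in\operatorname*{argmin}_{\Theta_n}J:\qquad\sup_{x\in K}\|f^*(x)-\mathcal{NN}_{\theta^*}(x)\|_\infty<\epsilon.\tag{8}$$

*If $\Lambda$ is lower semicontinuous and bounded below, as it is for (1), both problems have solutions.*

*Proof.* The complete proof is in Appendix B.1. Lemma 5 shows that $P(\mathcal{NN}_\theta)\le|\theta|^2$. Lemma 6 interpolates any $f\in\mathcal F$ on any finite set by a network with $|\theta|^2\le P(f)$. Interpolating on the training inputs gives (7), and adding a fine net of $K$ gives (8). ∎

The bottleneck dimensions $d=(d_1,\dots,d_{M-1})$ may grow as well. Let $\mathcal S_{n,d}$ be the set of functions computed by solutions of (2), and let $\mathcal S_d$ be the solution set of (3).

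**Corollary 2.** *Let $\tilde\sigma$ be ReLU or linear, and let $\Lambda$ be lower semicontinuous and bounded below. Let all entries of $n^*$ and $d^*$ equal $N^2$. For $(n,d)\ge(n^*,d^*)$, the sets $\mathcal S_{n,d}\subset\mathcal S_d$ are nonempty and increase with their indices, so their limits are their unions. Moreover,*

$$\overline{\bigcup_{(n,d)\ge(n^*,d^*)}\mathcal S_{n,d}}\;=\;\overline{\bigcup_{d\ge d^*}\mathcal S_d},$$

*where the closures refer to locally uniform convergence.*

*Proof.* See Appendix B.2. ∎

**Remark (Infimum and minimum).** HTW write minima in the definitions of $P_j$ and $P$, and show in a separate theorem that they are attained. Theorem 1 involves only the value of $P$, which is the same in either notation, so we neither use nor reprove that result. For the optimal networks in (7), attainment is a by-product of our proof (Appendix B.1.1).

## 4. Discussion of the Proof

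Two choices make the proof short.

First, *we do not start from a solution of (3)*. Lemma 6 matches every competitor $f$ by a network in one fixed space $\Theta_n$. An optimal network is therefore at least as good as every competitor, and solvability of (3) becomes a conclusion. Compactness is needed only in Euclidean space.

Second, *we estimate the cost of finite interpolants without constructing them from a measure*. On a finite set, the sums of neurons form a finite-dimensional vector space, so an integral of neurons is automatically a finite sum of neurons. Only its cost is in question. The least cost is a seminorm and can be moved inside the integrals, first over the kink position $r$ and then over the direction $s$. Since we treat these integrals one after the other, no joint measure on directions, kinks and output weights is needed.

| Purpose | HTW | This paper |
|---|---|---|
| Relating $P$ to neurons | Three reformulations, using disintegration and pushforward measures (their Appendix F.1) | Taylor's formula and the triangle inequality |
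| Existence of a solution | Banach–Alaoglu, weak lower semicontinuity and continuity of composition (F.2) | Bolzano–Weierstrass in $\Theta_n$ |
| Bounding the width | A barycenter lemma and Carathéodory's theorem (F.4) | A linear dependence among finitely many neurons |
| Approximation on $K$ | Interpolation on a net (F.3) | The same |

## 5. Conclusion

The function-space characterization of wide $\ell^2$-regularized ReLU networks rests on two comparisons. The functional $P$ never exceeds the cost of a network. On any finite set, every function $f$ is matched by a network of cost at most $P(f)$. Neither comparison involves the loss, and together they give both assertions of the theorem.

## Appendix A. Required Number of Neurons

The widths in Theorem 1 can be reduced.

**Proposition 3.** *Assertion (7) holds whenever $n_j\ge N\min(N,d_j)$ for all $j$. If the loss is (1) and $\ell^{-1}$ acts coordinatewise, then $n_M\ge N$ suffices for the last stack.*

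For one stack, the first bound is the one that Shenouda et al. (2024) obtain for their penalty. For $j<M$, it is smaller than the bounds on $n_j$ in Appendix C of HTW. For the last stack, HTW obtain $N+1$ by matching one output coordinate per observation, which is the situation of the second statement. The proof is in Appendix B.2.

## Appendix B. Proofs

We use three elementary facts.

**Rescaling.** Multiplying $(w,v,b)$ by $\sqrt t$, with $t\ge0$, multiplies both the neuron and its cost by $t$. Moreover,

$$|w|^2+|v|^2+b^2\ \ge\ 2|w|\,|(v,b)|,\tag{9}$$

and the same function is computed by a neuron whose cost equals the right-hand side. If that side vanishes, take the zero neuron. Otherwise take $(tw,v/t,b/t)$ with $t=\sqrt{|(v,b)|/|w|}$.

**The Huber function.** For every vector $c$,

$$2\rho(|c|)=\min_a\big(|c-a|^2+2|a|\big).\tag{10}$$

Indeed, "$\le$" holds because $\rho$ is $1$-Lipschitz and $2\rho(t)\le t^2$. Equality holds at $a=0$ if $|c|\le1$, and at $a=c-c/|c|$ otherwise.

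**Taylor's formula.** Every profile satisfies

$$\psi(t)=\int_{\mathbb R}\sigma(t-r)\,dD^2\psi(r).\tag{11}$$

Since $\|\psi\|<\infty$, the integral converges and is continuous in $t$. It has second derivative $D^2\psi$ by Fubini's theorem. It tends to $0$ as $t\to-\infty$ by dominated convergence, because $\sigma(t-r)\le|r|$ for $t\le0$. The two sides thus differ by an affine function that vanishes at $-\infty$, which is zero.

### B.1 Proof of Theorem 1

**Lemma 4 (Pruning).** *Let $Z\subset\mathbb R^{d_{j-1}}$ have at most $m$ points. Every stack $\mathbb R^{d_{j-1}}\to\mathbb R^{d_j}$ agrees on $Z$ with a stack that has at most $md_j$ neurons and no larger cost.*

*Proof.* Delete all neurons of cost zero. Let $u_k\in(\mathbb R^{d_j})^Z$ be the restriction of the $k$-th neuron to $Z$, and let $\kappa_k>0$ be its cost. If there are more than $md_j$ neurons, then $\sum_k\alpha_ku_k=0$ for some $\alpha\ne0$. Choose the sign of $\alpha$ so that $\sum_k\alpha_k\kappa_k\ge0$. Then some $\alpha_k$ is positive, and we normalize so that $\max_k\alpha_k=1$.

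Multiply the parameters of the $k$-th neuron by $\sqrt{1-\alpha_k}$. Since

$$\sum_k(1-\alpha_k)u_k=\sum_ku_k,\qquad\sum_k(1-\alpha_k)\kappa_k\le\sum_k\kappa_k,$$

the values on $Z$ are unchanged and the cost does not increase. At least one neuron becomes zero. Repeat. ∎

**Lemma 5.** *Every network satisfies $P(\mathcal{NN}_\theta)\le|\theta|^2$.*

*Proof.* Consider the $j$-th stack. A neuron with $v_k\ne0$ equals $\psi_k(\langle v_k/|v_k|,\cdot\rangle)$ for the profile $\psi_k(t)=w_k\sigma(|v_k|t+b_k)$. We have $D^2\psi_k=|v_k|w_k\,\delta_{-b_k/|v_k|}$, so $\|\psi_k\|=|w_k|\,|(v_k,b_k)|$. The neurons with $v_k=0$ add up to a constant $a$ with $|a|\le\sum_{v_k=0}|w_k||b_k|$. By (10),

$$P_j(\mathcal{NN}^{(j)})\le2\rho(|c+a|)+2\sum_{v_k\neq0}\|\psi_k\|\le|c|^2+2\sum_k|w_k|\,|(v_k,b_k)|.$$

By (9), this is at most the cost of the stack. Sum over $j$. ∎

**Lemma 6 (Interpolation).** *Let $X\subset\mathbb R^{d_0}$ have at most $m$ points, and let $n_j\ge md_j$ for all $j$. For every $f\in\mathcal F$ there is $\theta\in\Theta_n$ with*

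$$\mathcal{NN}_\theta=f\ \text{ on }X\qquad\text{and}\qquad|\theta|^2\le P(f).$$

*Proof.* **One stack.** Fix $j$ and a finite set $Z\subset\mathbb R^{d_{j-1}}$, and restrict all functions to $Z$. The finite sums of neurons form a linear subspace $V$ of $(\mathbb R^{d_j})^Z$. For $u\in V$, let

$$q(u):=\inf\{\text{total cost of finitely many neurons whose sum is }u\text{ on }Z\}.$$

This is a seminorm, because we can join two families of neurons, rescale a family, or change the signs of its output weights. By the statement following (9),

$$q\big(w\,\sigma(\langle v,\cdot\rangle+b)\big)\le2|w|\,|(v,b)|.\tag{12}$$

As $V$ is finite-dimensional, every integrable $V$-valued function $u$ satisfies $\int u\in V$ and $q(\int u)\le\int q(u)$. For simple functions this is the triangle inequality, and it passes to $L^1$-limits because $q$ is Lipschitz. We apply it twice.

First, let $\psi$ be a profile and $s$ a unit vector. Write $dD^2\psi=w(r)\,d|D^2\psi|$ with $|w(r)|=1$. By (11), $\psi(\langle s,\cdot\rangle)$ is the integral of the neurons $w(r)\sigma(\langle s,\cdot\rangle-r)$ against $|D^2\psi|$. So it lies in $V$, and (12) gives

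$$q\big(\psi(\langle s,\cdot\rangle)\big)\le\int2\sqrt{1+r^2}\,d|D^2\psi|(r)=2\|\psi\|.$$

Second, let $h$ have a representation (4) of price $p$, and let $a$ attain the minimum in (10). The constant $a$ is the neuron $a\,\sigma(\langle0,\cdot\rangle+1)$, so $q(a)\le2|a|$. Hence $h-(c-a)\in V$, and

$$|c-a|^2+q\big(h-(c-a)\big)\le|c-a|^2+2|a|+2\int\|\varphi_s\|\,d\nu(s)=p.$$

By the definition of $q$, for every $\eta>0$ some stack with output bias $c-a$ equals $h$ on $Z$ and costs less than $p+\eta$.

**All stacks.** Given $\eta>0$, choose $h_1,\dots,h_M$ as in (6), with representations whose prices sum to less than $P(f)+\eta$. Put $Z_1=X$ and $Z_{j+1}=\tilde\sigma(h_j(Z_j))$. Each $Z_j$ has at most $m$ points.

Replace each $h_j$ by a stack that equals it on $Z_j$, as above, and bring this stack to width $n_j$ by Lemma 4 and padding. By induction on $j$, all intermediate values on $X$ are unchanged. We obtain $\theta_\eta\in\Theta_n$ with

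$$\mathcal{NN}_{\theta_\eta}=f\ \text{ on }X,\qquad|\theta_\eta|^2<P(f)+(M+1)\eta.$$

By Bolzano–Weierstrass, $\theta_\eta$ converges along some sequence $\eta\to0$. The limit has both required properties, since $\theta\mapsto\mathcal{NN}_\theta(x)$ is continuous for each $x$. ∎

#### B.1.1 Proof of (7)

Let $\theta^*$ minimize $J$ on $\Theta_n$, and let $f\in\mathcal F$. Take $\theta\in\Theta_n$ from Lemma 6 with $X=\{x_1,\dots,x_N\}$. Then $L(\mathcal{NN}_\theta)=L(f)$, so Lemma 5, optimality and Lemma 6 give

$$G(\mathcal{NN}_{\theta^*})\le J(\theta^*)\le J(\theta)\le G(f).\tag{13}$$

This proves (7).

If $\Lambda$ is lower semicontinuous and bounded below, then $J$ is lower semicontinuous and tends to infinity with $|\theta|$. So (2) has a solution at every width, and by (7) so does (3). ∎

Taking $f=\mathcal{NN}_{\theta^*}$ in (13) also shows that the two optimal values agree and that $P(\mathcal{NN}_{\theta^*})=|\theta^*|^2$. For this network, the representations built in Lemma 5 therefore attain the infima defining $P_j$ and $P$.

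#### B.1.2 Proof of (8)

The Lipschitz constant of a stack is at most $\sum_k|w_k||v_k|$, hence at most half its cost. So all networks with $|\theta|^2\le P(f^*)$, whatever their widths, are $C$-Lipschitz for

$$C:=1+\operatorname{Lip}(\ell^{-1})\operatorname{Lip}(\tilde\sigma)^{M-1}\big(P(f^*)/2\big)^M.$$

By Lemma 6, $f^*$ agrees with such a network at any two given points. Thus $f^*$ is $C$-Lipschitz too.

Choose a finite set $X$ that contains $x_1,\dots,x_N$ and has a point within distance $\epsilon/(3C)$ of every point of $K$. Put $\tilde n_j:=d_j\,\#X$. For $n\ge\tilde n$, let $\theta^*\in\Theta_n$ be given by Lemma 6 for $f^*$ and $X$. Every $\theta\in\Theta_n$ satisfies

$$J(\theta^*)\le G(f^*)\le G(\mathcal{NN}_\theta)\le J(\theta),$$

by Lemma 6, optimality of $f^*$ and Lemma 5. So $\theta^*$ solves (2). The difference $f^*-\mathcal{NN}_{\theta^*}$ is $2C$-Lipschitz and vanishes on $X$. On $K$ its Euclidean norm, and hence its maximum norm, is at most $2\epsilon/3$. This completes the proof of Theorem 1. ∎

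### B.2 Proofs of Proposition 3 and Corollary 2

*Proof of Proposition 3.* In Lemma 4, let $U\subset\mathbb R^{d_j}$ be the span of the vectors $\sum_ku_k(z)$ for $z\in Z$. Then $\dim U\le\min(m,d_j)$. Projecting every $w_k$ orthogonally onto $U$ preserves the values of the stack on $Z$ and does not increase its cost. Afterwards all $u_k$ lie in $U^Z$, so pruning continues until at most $m\min(m,d_j)$ neurons remain. Lemma 6 therefore holds with these widths, and (13) gives the first statement.

For the second statement, let $z_i$ be the input that the last stack of the interpolating network receives from $x_i$. The loss depends only on coordinate $t(i)$ of that stack at $z_i$, for $i=1,\dots,N$. Prune the stack as in Lemma 4, but with the vectors

$$u_k=\big((w_k)_{t(i)}\,\sigma(\langle v_k,z_i\rangle+b_k)\big)_{i=1}^N\in\mathbb R^N.$$

At most $N$ neurons remain, the loss is unchanged and the cost does not increase. So (13) still holds. ∎

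*Proof of Corollary 2.* The $j$-th bottleneck layer is itself a stack, with activation $\tilde\sigma$. It maps the hidden activations of stack $j$ to the hidden pre-activations of stack $j+1$. Pruning and projection use only positive homogeneity of the activation, which $\tilde\sigma$ has. We can therefore reduce the hidden layers, one at a time, to at most $N^2$ units each, without changing the loss or increasing $|\theta|$.

Together with padding, this shows that the optimal value of (2) is the same for all $(n,d)\ge(n^*,d^*)$. By Proposition 3 and Appendix B.1.1, it is also the optimal value of (3), and $\emptyset\ne\mathcal S_{n,d}\subset\mathcal S_d$.

Since the optimal value is constant, padding shows that the sets $\mathcal S_{n,d}$ increase. Appending zero coordinates to the biases, profiles and directions in (4) preserves the prices and the composed function. So $P$ does not increase with $d$, and the sets $\mathcal S_d$ increase too. Finally, (7) and (8) give, for each $d\ge d^*$,

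$$\bigcup_{n\ge n^*}\mathcal S_{n,d}\ \subset\ \mathcal S_d\ \subset\ \overline{\bigcup_{n\ge n^*}\mathcal S_{n,d}}.$$

Take the union over $d\ge d^*$ and then closures. ∎
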